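# Displacement as Exact Memory: A Rank-Doubling Threshold for Subspace Adaptation in Zeroth-Order Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Displacement-aware zeroth-order Muon (DAZM) searches in a two-sided rank-$r$ subspace. At each refresh it keeps the top $p$ singular directions of the latest parameter displacement and redraws the rest. The existing justification is that these directions still carry gradient. Once the inner optimizer converges, however, the retained block carries none. We ask what the displacement retains in that case. For a class of convex losses whose optimal update has rank $s$, we show that it retains the entire run: if $p\ge 2s$, the sum of all previous updates lies exactly in the retained block. The threshold $2s$ is sharp. On an $m\times m$ isotropic quadratic, this reduces the number of refreshes from order $(m/r)^2\log(1/\varepsilon)$ to order $(m/r)\log(1/\varepsilon)$. The effect survives inexact solves, so DAZM with finite differences and polar updates needs only $\widetilde O(sm)$ function values. With $p=1$, by contrast, the high-dimensional error decays at best polynomially for every target, even one of rank one.

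## 1 Introduction

Zeroth-order (ZO) fine-tuning saves memory by replacing backpropagation with function evaluations (Malladi et al., 2023). Because its variance grows with dimension, recent methods work in low-rank subspaces (Chen et al., 2025; Yu et al., 2025), sometimes combined with Muon's polar update (Jordan et al., 2024; Lang et al., 2026). The price is coverage. A random two-sided rank-$r$ subspace sees a fraction $r^2/(mn)$ of the squared gradient norm.

DAZM (Anonymous, 2026) addresses this by reusing the leading singular directions of the most recent displacement. Its analysis bounds the gradient captured by these directions, assuming that they align with the leading singular directions of the next gradient.

That assumption works against the optimizer itself. The purpose of an interval is to remove the gradient inside the current subspace, and all retained directions come from that subspace. The better the interval goes, the less gradient remains in the retained block. This raises the question we study: *what does the displacement retain once the inner optimizer has succeeded, and how many directions does it need?*

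We find that it retains the factors of the iterate. The displacement is a difference of two rank-$s$ matrices, and random exploration prevents their ranks from cancelling. Its $2s$ singular directions therefore span the factors of both. Our contributions are as follows.

- We prove that one displacement holds the subspaces of the whole accumulated update when $p\ge2s$, and that this fails for $p<2s$. This yields a global linear rate, with an exact formula for isotropic quadratics (Theorem 1).
- We prove that inner errors are amplified only polynomially over the run. This gives a ZO query bound with no alignment assumption (Theorem 2 and Corollary 1).
- We prove that $p=1$ loses exponential convergence on this time scale for every target (Theorem 3). Matching $p$ to the rank of the target is therefore not enough.

## 2 Related Work

**Low-rank ZO Optimization.** LOZO, SubZero and ZO-Muon redraw their subspaces at random (Chen et al., 2025; Yu et al., 2025; Lang et al., 2026). The closest work is Anonymous (2026), which bounds the projected gradient of DAZM and gives a conditional capture bound. DRAM also mixes principal and random directions, but computes them from full stochastic gradients (Bai et al., 2026). Allen et al. (2026) recover a rank-$s$ gradient from $O(s(m+n))$ directional derivatives by matrix sensing. Near-linear query counts are thus attainable with a recovery solver. We show that the displacement rule attains them by itself. To our knowledge, this is its first separation from random refresh that assumes nothing about the trajectory.

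**Projection Methods with Memory.** Exact minimization over random subspaces underlies random pursuit and sketch-and-project (Stich et al., 2013; Gower & Richtárik, 2015). Meier et al. (2019) show that reusing the last descent direction gives geometric alignment on linear vector objectives. Once our memory property is established, each factor obeys a recursion of this known type. Conjugate gradients is the classical example of a short recurrence with long memory.

**Low-rank Basis Enrichment.** AMEn and rank-adaptive Galerkin integrators store the factors of the iterate and enrich them using the residual or the dynamics (Dolgov & Savostyanov, 2014; Ceruti et al., 2022). The latter double the basis explicitly to hold old and new factors. DAZM has no such step, and the doubling arises through rank additivity (Marsaglia & Styan, 1974). Our lower bound draws on the classical fact that Volterra operators have singular values of order $1/j$.

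## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\sigma_j(\cdot)$ is the $j$th singular value, and $\kappa(\cdot)$ is the condition number.

### 3.1 Displacement-Aware Subspace Adaptation

We measure $W\in\mathbb R^{m\times n}$ from the pretrained weights, so $W_0=0$. Interval $k$ uses rank-$r$ orthogonal projectors $P_k,Q_k$ and produces the displacement
$$\Delta_k=W_{k+1}-W_k=P_k\Delta_kQ_k .$$
The projectors $P_0,Q_0$ are independent and uniform. DAZM takes an SVD of the $r\times r$ core of $\Delta_k$ and sets
$$P_{k+1}=P^e_{k+1}+P^f_{k+1},\qquad Q_{k+1}=Q^e_{k+1}+Q^f_{k+1}.$$
The *retained* projectors $P^e,Q^e$ span the top $p$ left and right singular vectors, with ties broken arbitrarily. The *fresh* projector $P^f$ spans the columns of $(I-P^e)\Omega$, where $\Omega$ is a new standard Gaussian matrix with $q=r-p$ columns. The projector $Q^f$ is drawn independently in the same way. Given the past, for $k\ge1$,
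$$\mathbb E P_k^f=h_m(I-P_k^e),\qquad \mathbb E Q_k^f=h_n(I-Q_k^e),\qquad h_d:=\frac{q}{d-p}. \tag{1}$$
We write $h=h_m$ when $m=n$, and treat all of $P_0,Q_0$ as fresh.

### 3.2 Random Refresh

Consider the isotropic quadratic
$$\mathcal F(W)=\tfrac12\|W-W^\star\|^2 . \tag{2}$$
One interval removes at most $\|P_k(W_k-W^\star)Q_k\|^2$ from the squared error. Under independent uniform refreshes, every inner optimizer therefore satisfies
$$\mathbb E\mathcal F(W_k)\ge\Big(1-\frac{r^2}{mn}\Big)^k\mathcal F(W_0). \tag{3}$$

## 4 Methods

### 4.1 From Gradient Persistence to Displacement Memory

Call an interval *exact* if $W_{k+1}$ minimizes $\mathcal F$ over $\{W_k+P_kDQ_k: D\in\mathbb R^{m\times n}\}$. After an exact interval,
$$P_{k+1}^e\nabla\mathcal F(W_{k+1})Q^e_{k+1}=0. \tag{4}$$
The capture certificate of Anonymous (2026, Theorem 2 and Equation 167) is a lower bound on the normalized nuclear norm of this block. It is therefore nonpositive at every refresh.

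A different mechanism takes over. For (2), suppose that $W_k=P_k^eW^\star Q_k^e$. An exact interval gives $W_{k+1}=P_kW^\star Q_k$, so
$$\operatorname{rank}\Delta_k\le2s,\qquad \Delta_kQ_k^f=P_kW^\star Q_k^f .$$
The fresh columns of the displacement form a random sketch of the whole new iterate. If the SVD keeps all of $\Delta_k$, it keeps the column space of $W_{k+1}$. The same holds for rows, so the supposition reproduces itself.

### 4.2 ZO-Muon with Staged Steps

To approximate exact intervals on (2), we use the DAZM inner update with one perturbation and no momentum. With orthonormal bases $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{r\times n}$ and a standard Gaussian $\Sigma\in\mathbb R^{r\times r}$, it reads
$$W\leftarrow W-\eta\,U\operatorname{Polar}\!\Big(\frac{\mathcal F(W+\mu U\Sigma V)-\mathcal F(W)}{\mu}\,\Sigma\Big)V. \tag{5}$$
Instead of holding $\eta$ constant, we halve it in stages within each interval. Lemma 2 specifies the schedule, which is fixed in advance. The refresh rule is unchanged.

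### 4.3 Convergence Analysis

**Assumption 1 (Rank-$s$ adaptation).** The loss is
$$\mathcal F(W)=g(A^\top WB)+\tfrac12\operatorname{tr}(W^\top SWT),$$
where $S,T\succ0$, the matrices $A\in\mathbb R^{m\times s}$ and $B\in\mathbb R^{n\times s}$ have full column rank, and $g$ is convex and real-analytic. The minimizer $W^\star$ has rank $s$.

Linear $g$ gives (2), as well as least squares with correlated inputs and a rank-$s$ optimum. Nonlinear $g$ includes logistic losses on bilinear features, with a penalty toward the pretrained weights. The algorithm does not know $A$, $B$ or $s$.

**Theorem 1 (Exact memory).** *Let Assumption 1 hold with exact intervals, $q\ge s$ and $\min(m,n)\ge r+s$.*

*(a) If $p\ge2s$, then almost surely $W_k=P_k^eW_kQ_k^e$ and $\operatorname{rank}W_k=s$ for all $k\ge1$.*

*(b) If $p<2s$ and $S,T$ are identities, then almost surely $W_k\ne P_k^eW_kQ_k^e$ for $k=1$ or $k=2$.*

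*(c) If $p\ge2s$, there is a constant $\Lambda$, depending only on $\mathcal F$ and equal to $1$ for linear $g$, such that*
$$\frac{\mathbb E\mathcal F(W_{k+1})-\mathcal F(W^\star)}{\mathcal F(W_0)-\mathcal F(W^\star)}\le\Lambda\Big[\Big(1-\frac{h_m}{\kappa(S)}\Big)^k+\Big(1-\frac{h_n}{\kappa(T)}\Big)^k\Big].$$
*For (2), the left side equals $1-x_k(m)x_k(n)$, where $x_k(d)=1-(1-r/d)(1-h_d)^k$.*

**Remark 1 (Comparison with other refresh rules).** For $m=n$ and $q\asymp r$, the time scale drops from $(m/r)^2$ in (3) to $m/r$. This order is optimal among all rules that retain part of the current subspaces and add $q$ Gaussian directions. Indeed, $W_{k+1}$ is supported on the spans of all directions drawn so far. These spans are independent and uniform, so the expected relative error on (2) is at least $1-(r+kq)^2/(mn)$.

An inexact solve destroys the rank bound on $\Delta_k$. Each refresh then discards part of the iterate, which perturbs later displacements. The next result controls this feedback.

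**Theorem 2 (Stability).** *There is an absolute constant $C_0$ with the following property. Consider (2) with $m=n$, $\|W^\star\|=1$, $\operatorname{rank}W^\star=s$ and $\sigma=\sigma_s(W^\star)$. Let $\varepsilon,\zeta\in(0,\frac12]$ and $K=\lceil(2/h)\log(16/\varepsilon)\rceil$. Suppose*
$$2s\le p\le r/2,\qquad C_0\big(s+\log(K/\zeta)\big)\le r\le m/C_0,\qquad \delta=(\sigma\varepsilon/m)^{C_0}.$$
*For any inner optimizer, outside an event of probability $\zeta$,*
$$\max_{k<K}\|P_k(W_{k+1}-W^\star)Q_k\|\le\delta\quad\Longrightarrow\quad\|W_K-W^\star\|^2\le\varepsilon .$$

The inner errors may depend adversarially on everything drawn so far.

**Corollary 1 (Query complexity).** *In the setting of Theorem 2, DAZM with the staged updates (5) reaches $\|W_K-W^\star\|^2\le\varepsilon$ with probability at least $1-2\zeta$, using*
$$O\Big(mr\log^3\frac{m}{\sigma\varepsilon\zeta}\Big)$$
*function values. At the smallest admissible $r$, this is $\widetilde O(sm)$.*

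**Theorem 3 (One retained direction is too few).** *Fix $r\ge17$ and $p=1$. Consider exact intervals on (2), with $m=n$ and any sequence of nonzero targets. There is $c_r>0$ such that, for every $t\ge1$,*
$$\liminf_{m\to\infty}\ \mathbb P\Big(\mathcal F(W_{\lfloor t/h\rfloor})\ge c_r\,t^{-3}\,\mathcal F(W_0)\Big)\ge\tfrac12 .$$

**Remark 2 (Why the rate changes).** With $p=1$, the method can follow the left factor or the right factor, but not both at once. Its updates then sum to a triangular matrix with slowly decaying singular values. The method itself puts this high-rank error into the residual, and it can remove only boundedly many such directions per unit of $t$.

## 5 Comparison of Rates

Table 1 collects the consequences for a rank-one target. It follows from (3) and Theorems 1 and 3; we report no experiments.

*Table 1: Expected relative error on (2) after $\lfloor t/h\rfloor$ exact intervals, for fixed $r\ge17$ and $t\ge1$, as $m=n\to\infty$.*

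| Refresh rule | Limiting error |
|---|---|
| Random ($p=0$) | $1$ |
| DAZM, $p=1$ | at least $c_rt^{-3}/2$ |
| DAZM, $2\le p<r$ | $2e^{-t}-e^{-2t}$ |

## 6 Conclusion

Displacement-aware adaptation can accelerate optimization even when its retained block contains no gradient. With $p\ge 2s$, the last displacement holds the factors of the entire update. Our results concern one layer, noiseless losses and intervals long enough to converge, which is a different regime from the short intervals in the DAZM experiments. Theorems 2 and 3 are restricted to square isotropic quadratics. Exact memory fails for every $p<2s$, but we prove a polynomial lower bound only for $p=1$.

# Appendix

## A Auxiliary Lemmas

**Lemma 1 (Random projectors).** *Let $\Pi$ be a uniform rank-$q$ projector in $\mathbb R^d$.*

*(i) If $q,d-q\ge s$, the compression of $\Pi$ to a fixed $s$-dimensional subspace has a density on $\{0\prec X\prec I\}$.*

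*(ii) There are absolute $c,C>0$ such that, for $d\ge Cq$, each of the following holds with probability at least $1-Ce^{-cq}$:*

- $\frac q{2d}\|x\|^2\le\|\Pi x\|^2\le\frac{2q}d\|x\|^2$ *on a fixed subspace of dimension at most $cq$;*
- $\|\Pi x\|^2\le\frac{8q}d\|x\|^2$ *on a fixed subspace of dimension at most $2q$;*
- $\|\Pi Z\|^2\le\frac{8q}d\|Z\|^2$ *for a fixed matrix $Z$.*

*Proof.* Part (i) is the matrix beta law (Muirhead, 1982, Section 3.3).

For (ii), write $\Pi=\Omega(\Omega^\top\Omega)^{-1}\Omega^\top$ with $\Omega$ Gaussian. The singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Apply this to $\Omega$ and to the restriction of $\Omega^\top$ to the subspace. For the last item, Gaussian concentration gives $\|\Omega^\top Z\|\le2\sqrt q\|Z\|$ with probability at least $1-e^{-q/2}$. ∎

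**Lemma 2 (One ZO-Muon stage).** *There is an absolute $c\in(0,1)$ with the following property. Put $\gamma=c/\sqrt r$, and let $\ell\ge6$ and $\mu\le c\rho/(16r^3)$. Suppose the core gradient $G=U^\top(W-W^\star)V^\top$ of (2) has norm at most $\rho$. Run $\nu=\lceil8r\ell/\gamma^2\rceil$ steps of (5) with $\eta=\gamma\rho/(2r\ell)$. Then $\|G\|\le\rho/2$ with probability at least $1-(\nu+1)e^{-\ell/6}$.*

*Proof.* Let $e=G/\|G\|$ and write $\Sigma=ze+\Sigma_\perp$. Define $\psi(z)=\mathbb E[\langle e,\operatorname{Polar}\Sigma\rangle\mid z]$. This is a subgradient of the even convex function $z\mapsto\mathbb E\|ze+\Sigma_\perp\|_*$, so $z\psi(z)\ge0$. Invariance under signed row and column permutations gives
$$\mathbb E\,z\psi(z)=r^{-2}\,\mathbb E\|\Sigma\|_*\ge c'/\sqrt r,\qquad\mathbb E\psi^2\le1/r .$$
For any $b$, we have $\mathbb E|z\psi|\le b\,\mathbb E|\psi|+(\mathbb E z^2\mathbf 1_{|z|>b}/r)^{1/2}$. A large constant $b$ therefore gives $\mathbb E[\operatorname{sign}(z)\psi]\ge2\gamma$, for a suitable $c$.

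The finite difference equals $z\|G\|+\frac\mu2\|\Sigma\|^2$. Its sign can differ from that of $z$ only if $|z|\le\mu\|\Sigma_\perp\|^2/\|G\|$ or $|z|\ge\|G\|/\mu$. This has probability at most $2\mu r^2/\|G\|$. Hence the applied polar factor $O$ satisfies
$$\mathbb E\langle G,O\rangle\ge2\gamma\|G\|-4\mu r^{5/2}\ge\gamma\|G\|\qquad\text{when }\|G\|\ge\rho/4 .$$

In this range, one step changes $\|G\|$ by at most $\eta\sqrt r$, with mean at most $-\eta\gamma+2\eta^2r/\rho\le-\eta\gamma/2$. By Hoeffding's lemma, $e^{\ell\|G\|/\rho}$ then contracts in conditional expectation by $e^{-\gamma^2/(8r)}$. A step starting from $\|G\|<\rho/4$ ends below $\rho/3$. After $\nu$ steps, $\mathbb Ee^{\ell\|G\|/\rho}\le1+\nu e^{\ell/3}$, and Markov's inequality finishes the proof. ∎

**Lemma 3 (Singular volume decays slowly).** *Consider exact intervals on (2) with $m=n$, $\|W^\star\|=1$ and residual $H_k=W^\star-W_k$. Fix $r,p,J,t$ and $w>0$, and let $\tau\ge1$ be a stopping time. On $\{\sigma_J(H_\tau)\ge w\}$, with conditional probability $1-o(1)$ as $m\to\infty$,*
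$$\|H_{\tau+\lfloor t/h\rfloor}\|^2\ge Jw^2e^{-(4pt+2)/J}.$$

*Proof.* Let $\mathcal V(H)=\prod_{j\le J}\sigma_j(H)$, and stop if $\mathcal V(H_k)$ falls below $w'=w^Je^{-2pt-1}$. Until then $\sigma_J(H_k)\ge w'$, because $\|H_k\|\le1$.

Let $A,B$ contain the top $J$ singular vectors of $H=H_k$, and put $D=A^\top HB$. Then
$$\mathcal V(H_{k+1})\ge|\det(A^\top H_{k+1}B)|=\mathcal V(H)\,|\det(I-Z_k)|,\qquad Z_k=D^{-1}A^\top PHQB .$$
By (4), $PHQ=P^eHQ^f+P^fHQ^e+P^fHQ^f$. In each term, every entry of $A^\top(\cdot)B$ is bounded by the product of the lengths of two fresh projections of past-measurable vectors of norm at most one. Hence $\mathbb E_k\|Z_k\|^2=O(m^{-2})$, where $\mathbb E_k$ conditions on the past.

Using (1), (4), $HB=AD$ and $A^\top H=DB^\top$, we obtain
$$\mathbb E_k\operatorname{tr}Z_k=h\operatorname{tr}(A^\top P^eA)+h\operatorname{tr}(B^\top Q^eB)+O(h^2)\le2ph+O(h^2).$$
Over $O(m)$ steps, both $\sum\|Z_k\|^2$ and the maximum of the martingale part of $\sum\operatorname{tr}Z_k$ tend to zero in probability. Also $\log|\det(I-Z)|\ge-\operatorname{tr}Z-\|Z\|^2$ for $\|Z\|\le\frac12$.

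Thus, with probability $1-o(1)$, $\log\mathcal V$ falls by at most $2pt+\frac12$ and the process does not stop. The claim follows from $\|H\|^2\ge J\mathcal V(H)^{2/J}$. ∎

## B Convergence Theorems

### B.1 Exact Memory: Proof of Theorem 1

Change variables to $S^{1/2}WT^{1/2}$, transform the subspaces accordingly, and absorb invertible $s\times s$ factors into $g$. The loss becomes $g(A^\top WB)+\frac12\|W\|^2$ with $A^\top A=B^\top B=I$. In this proof, projectors are orthogonal in the new coordinates and $P^f=P-P^e$.

Two properties survive the change of variables. First, a displacement of rank at most $p$ has its entire column and row spaces retained. Second, the two fresh subspaces are conditionally independent, with laws absolutely continuous with respect to the uniform laws on the complements of the retained subspaces.

**(a)** Put $L_k=P_kA$, $R_k=Q_kB$, $X_k=L_k^\top L_k$ and $Y_k=R_k^\top R_k$, all zero for $k=-1$. We prove by induction that, almost surely,
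$$W_{k+1}=L_kC_kR_k^\top,\quad \det C_k\neq0,\quad 0\prec X_k,Y_k\prec I,\quad P^e_{k+1}A=L_k,\quad Q^e_{k+1}B=R_k .$$

By the previous step, $(I-P_k^e)A$ has Gram matrix $I-X_{k-1}\succ0$. Lemma 1(i) shows that $P_k^fA$ and $Q_k^fB$ have rank $s$, that $0\prec X_k,Y_k\prec I$, and that $(X_k,Y_k)$ has a conditional density.

Since $W_k$ lies in the retained block, $W_{k+1}$ minimizes $\mathcal F$ over the linear space $\{P_kDQ_k\}$. Stationarity gives $W_{k+1}=L_kC_kR_k^\top$, where
$$C_k=X_k^{-1}ZY_k^{-1},\qquad\nabla g(Z)+X_k^{-1}ZY_k^{-1}=0 .$$
The second equation is the optimality condition of a strongly convex analytic function of $Z$. By the implicit function theorem, $\det C$ is analytic on the connected set of positive definite pairs $(X,Y)$. It is nonzero at $(I,I)$, because there $ACB^\top=W^\star$. Its zero set is therefore null, and $C_k$ is almost surely invertible.

Finally, $W_kQ_k^f=0$ gives
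$$\Delta_kQ_k^f=L_kC_k(Q_k^fB)^\top ,$$
whose column space is that of $L_k$. Since $\operatorname{rank}\Delta_k\le2s\le p$, this space is retained. The retained space lies inside the range of $P_k$, so $P_{k+1}^eA=L_k$. The argument for $R_k$ is symmetric.

**(b)** If $p<s$, the rank-$s$ matrix $W_1$ cannot lie in the retained block. If $s\le p<2s$, the first displacement is fully retained, and the argument above gives
$$\Delta_1=L_1C_1R_1^\top-L_0C_0R_0^\top .$$
Both $[L_1,L_0]$ and $[R_1,R_0]$ have rank $2s$, so $\Delta_1$ has rank $2s$. Some singular triple $(\lambda,u,v)$ with $\lambda>0$ is therefore discarded.

Suppose $W_2$ lies in the retained block. Then $L_1^\top u=0$ and $R_1^\top v=0$. It follows that $\lambda u=\Delta_1v=-L_0C_0R_0^\top v$, so $u=L_0x$ for some $x$. But then $0=L_1^\top L_0x=X_0x$, which forces $u=0$, a contradiction.

**(c)** Let $E=(I-P_{k-1})W^\star=(I-P_k^e)W^\star$. Let $\Pi$ be the fresh projector in the original coordinates, and set $M=S^{1/2}\Pi S^{1/2}/\|S\|_{\rm op}$. Then $0\preceq M\preceq I$, and the range of $M$ lies in that of $P_k$. Hence
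$$\|(I-P_k)W^\star\|^2\le\|(I-M)E\|^2\le\|E\|^2-\langle E,ME\rangle .$$
The columns of $S^{1/2}E$ are orthogonal to the original retained space. By (1), $\mathbb E_k\langle E,ME\rangle\ge h_m\|E\|^2/\kappa(S)$. Iterating,
$$\mathbb E\|(I-P_k)W^\star\|^2\le(1-h_m/\kappa(S))^k\|W^\star\|^2,$$
and similarly on the right.

Let $\Lambda=1+\sup_{\|Z\|\le\|W^\star\|}\|\nabla^2g(Z)\|_{\rm op}$. Comparing $W_{k+1}$ with the feasible point $P_kW^\star Q_k$ gives
$$\mathcal F(W_{k+1})-\mathcal F(W^\star)\le\tfrac\Lambda2\big(\|(I-P_k)W^\star\|^2+\|W^\star(I-Q_k)\|^2\big).$$
Strong convexity gives $\mathcal F(0)-\mathcal F(W^\star)\ge\frac12\|W^\star\|^2$, which proves the bound.

For (2), write $W^\star=ACB^\top$. Then $W_{k+1}=P_kW^\star Q_k$ and
$$2\mathcal F(W_{k+1})=\|C\|^2-\operatorname{tr}(C^\top X_kCY_k).$$
By (1), $(I-X_k)/(1-h_m)^k$ and $(I-Y_k)/(1-h_n)^k$ are martingales. Their starting values are independent and their increments are conditionally independent, so their tensor product is also a martingale. Therefore $\mathbb E[X_k\otimes Y_k]=x_k(m)x_k(n)I$, which gives the formula. ∎

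### B.2 Stability: Proof of Theorem 2

The idea is that an error can disturb the retained factors to first order only when it is discarded from the search space. It must have entered that space earlier, and errors enter at rate $O(h)$. We build a potential that records this balance.

Write $W^\star=ACB^\top$ for the compact SVD. The symbol $M$ denotes a quantity at most $(m/(\sigma\varepsilon))^{O(1)}$, which may change between lines. All implied constants are absolute and independent of $C_0$. We drop the index $k$ and use primes for step $k+1$.

**Step 1: An exact error recursion.** Set
$$L=P^eA,\quad L_f=P^fA,\quad X=L^\top L,\quad P^d=P-P^{e\prime},\quad e=P^dA .$$
Define $R,R_f,Y,Q^d$ and $f=Q^dB$ symmetrically. Thus $P^d$ is the discarded projector, and $L'=L+L_f-e$.

Let $D=LCR^\top-W$ be the defect from exact memory, and let $\xi=P(W'-W^\star)Q$ be the inner error. Then
$$\Delta=\Delta^\circ+\Xi,\qquad\Delta^\circ=(L+L_f)C(R+R_f)^\top-LCR^\top,\qquad\Xi=PDQ+\xi,$$
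and consequently
$$D'=D-PDQ-\xi-eCR'^\top-L'Cf^\top-eCf^\top .$$

We maintain a decomposition $D=Z+ER^\top+LF^\top$, starting from $Z=E=F=0$. With $\hat E=(I-P)E$ and $\hat F=(I-Q)F$, substitution shows that it is preserved by
$$E'=\hat E-eC,\qquad F'=\hat F-fC,\qquad Z'=Z^\circ+\hat Ef^\top+e\hat F^\top-eCf^\top-\xi, \tag{6}$$
where
$$Z^\circ=Z-PZQ-\hat ER_f^\top-L_f\hat F^\top .$$
Put $u=\|Z\|+\|E\|+\|F\|$, so that $\|D\|\le u$.

**Step 2: The good event.** By Lemma 1(ii) and a union bound, with probability at least $1-\zeta$ the following bounds and their transposed versions hold for all $k<K$:
$$\tfrac h2(I-X)\preceq L_f^\top L_f\preceq4h(I-X),\qquad\|P^fZ\|^2\le8h\|Z\|^2, \tag{7}$$
$$\|Q^fx\|^2\le8h\|x\|^2\quad\text{for all $x$ in the row space of }PZ(I-Q^e). \tag{8}$$
For (8), condition on the past and on $P^f$; the row space has dimension at most $r\le2q$. For $k=0$, use $h\le r/m\le2h$ and $Z=0$. We work on this event and assume $\|\xi\|\le\delta$ throughout.

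We argue by induction under the hypothesis
$$\|e_j\|^2,\ \|f_j\|^2\le h\varepsilon/32\qquad\text{for all }j<k. \tag{9}$$
Since $X'=X+L_f^\top L_f-e^\top e$, equations (7) and (9) give, for $k\ge1$,
$$X_k\succeq\tfrac h4I,\qquad(1-4h)^kI\preceq I-X_k\preceq\big((1-\tfrac h2)^k+\tfrac\varepsilon{16}\big)I, \tag{10}$$
and the same for $Y_k$. Because $hK=O(\log(1/\varepsilon))$, the matrices $C,L,R,L_f,R_f,I-X,I-Y$ all have least singular value at least $1/M$.

**Step 3: The discarded part.** Since $\operatorname{rank}\Delta^\circ\le2s\le p$, optimality of the truncated SVD gives
$$P^d\Delta=\Delta Q^d=P^d\Delta Q^d,\qquad\|P^d\Delta\|\le\|\Xi\|\le u+\delta .$$
Thus $P^d\Delta^\circ$ and $\Delta^\circ Q^d$ have norm at most $2(u+\delta)$. Now use
$$\Delta^\circ Q^f=(L+L_f)CR_f^\top,\qquad\Delta^\circ Q^e=L_fCR^\top,$$
together with the transposed identities. They give
$$\|e\|,\ \|f\|,\ \|P^dL_f\|,\ \|P^dL\|,\ \|Q^dR_f\|,\ \|Q^dR\|\le M(u+\delta). \tag{11}$$
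The bounds on $e$ and $f$ do not need $L$ or $R$ to have full rank, so they also hold at $k=0$. Hence $u_1\le M\delta$.

For $k\ge1$, let $R^\sharp=R_f(R_f^\top R_f)^{-1}$, and define $L^\sharp$ likewise. Then $R^\top R^\sharp=0$ and $\Delta^\circ R^\sharp=(L+L_f)C$. Therefore
$$eC=(P^d\Delta)(Q^dR^\sharp)-P^dZR^\sharp-(P^dL)F^\top R^\sharp-P^d\xi R^\sharp .$$
By (11), every term except the second has norm at most $M(\delta+u^2)$. So $(Z',E',F')$ is within $M(\delta+u^2)$ of
$$Z^\circ,\qquad E^\circ=\hat E+P^dZR^\sharp,\qquad F^\circ=\hat F+Q^dZ^\top L^\sharp .$$

**Step 4: The potential.** Define
$$\Phi=\|Z\|^2+\|E(I-Y)^{1/2}\|^2+\|F(I-X)^{1/2}\|^2+64\|P^eZ(I-Q^e)\|^2+64\|(I-P^e)ZQ^e\|^2 .$$
By (10), $u\le M\sqrt\Phi$. Let $\Phi^\circ$ be the same expression for $(Z^\circ,E^\circ,F^\circ)$, with the new retained projectors and the old weights $X,Y$. We claim that
$$\Phi^\circ\le(1+O(h))\Phi. \tag{12}$$
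By (7), each of $P^fZ$, $ZQ^f$, $\hat ER_f^\top$ and $L_f\hat F^\top$ has squared norm $O(h)\Phi$.

First, $Z^\circ$ is obtained from $Z$ by deleting $PZQ$ and modifying the blocks $(I-P)ZQ^f$ and $P^fZ(I-Q)$. Both modified blocks have squared norm $O(h)\Phi$. Hence
$$\|Z^\circ\|^2\le\|Z\|^2+O(h)\Phi. \tag{13}$$

Second, (7) gives $\|R^\sharp(I-Y)^{1/2}\|_{\rm op}^2\le2/h$. Equation (8) and $h\le1/16$ give $\|P^dZQ^f\|^2\le16h\|P^dZ(I-Q)\|^2$. The two summands of $E^\circ$ have orthogonal column spaces, so
$$\begin{aligned}\|E^\circ(I-Y)^{1/2}\|^2&\le\|E(I-Y)^{1/2}\|^2+32\|P^dZ(I-Q)\|^2\\&\le\|E(I-Y)^{1/2}\|^2+64\|P^dZ^\circ(I-Q)\|^2+O(h)\Phi .\end{aligned}\tag{14}$$

Third, $PZ^\circ Q=0$ and $PZ^\circ(I-Q)=PZ(I-Q)-L_f\hat F^\top$. Hence
$$\begin{aligned}\|P^{e\prime}Z^\circ(I-Q^{e\prime})\|^2+\|P^dZ^\circ(I-Q)\|^2&=\|P^eZ(I-Q)\|^2+\|P^fZ(I-Q)-L_f\hat F^\top\|^2\\&\le\|P^eZ(I-Q^e)\|^2+O(h)\Phi .\end{aligned}\tag{15}$$

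Add (13), (14), $64$ times (15), and the transposed versions of the last two. The discarded terms cancel, which proves (12).

**Step 5: Closing the induction.** We have $I-X'\preceq I-X+e^\top e$, and similarly for $Y$. By (6) and (11), updating the weights adds at most $M(u+\delta)^2$ to $\sqrt\Phi$. Together with Steps 3 and 4, this gives
$$\sqrt{\Phi_{k+1}}\le(1+O(h))\sqrt{\Phi_k}+M(\delta+\Phi_k),\qquad\sqrt{\Phi_1}\le M\delta .$$
While $\sqrt{\Phi_k}\le h/M$, the quadratic term is absorbed into the first. It follows that
$$\sqrt{\Phi_{k+1}}\le Ke^{O(hK)}M\delta\le(m/(\sigma\varepsilon))^{O(1)}\delta .$$
For large $C_0$, this preserves $\sqrt\Phi\le h/M$. By (11) it also preserves (9), and it gives $\|D_K\|\le\sqrt\varepsilon/2$.

Finally, (10) gives $I-X_K,\ I-Y_K\preceq\frac\varepsilon8I$. Hence $\|W^\star-P_K^eW^\star Q_K^e\|\le\sqrt\varepsilon/2$, and the triangle inequality finishes the proof. ∎

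**Proof of Corollary 1.** As long as earlier intervals meet the tolerance, $\|W_k-W^\star\|^2\le1+K\delta^2\le4$. In each interval, apply Lemma 2 with $\rho=2,1,\frac12,\dots$ until $\rho/2\le\delta$. Take $\mu=c\delta/(16r^3)$, and let $\ell$ be a large multiple of $\log(m/(\sigma\varepsilon\zeta))$.

By a union bound, all stages succeed with probability at least $1-\zeta$. There are $O(m\ell/r)$ intervals, each with $O(\ell)$ stages of $O(r^2\ell)$ steps. Each step uses two function values. ∎

### B.3 One Retained Direction: Proof of Theorem 3

Normalize $\|W^\star\|=1$, and put $H_k=W^\star-W_k$ and $K=\lfloor t/h\rfloor$. Then $\Delta_k=P_kH_kQ_k$, and $\|H_k\|$ is nonincreasing. Constants $c,C$ depend only on $r$. Limits are taken as $m\to\infty$ with $t$ fixed.

For $k\ge1$, write $P_k^e=u_ku_k^\top$ and $Q_k^e=v_kv_k^\top$, and define
$$y_k=H_kv_k,\qquad z_k=H_k^\top u_k .$$
By (4), $y_k\perp u_k$ and $z_k\perp v_k$. Let $\Omega_k,\Omega_k'$ be the Gaussian matrices generating $P_k^f,Q_k^f$, and put $\omega=C\sqrt{\log m/m}$. With probability $1-o(1)$, the following bounds and their transposed versions hold for all $1\le k\le K+1/h$:
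$$\|P^fH\|\le\omega,\quad\|P^fHQ^f\|\le\omega^2,\quad m^{-5/8}\|z\|\le\|Q^fz\|\le\omega\|z\|,\quad\|\Omega^\top u\|\le\omega\sqrt m . \tag{16}$$
The upper bounds follow from Gaussian concentration, which also gives $\|y_1\|,\|z_1\|\le\omega$. The lower bound fails with probability $O(m^{-q/8})=O(m^{-2})$ per step. We use (16) in pathwise estimates, but do not condition on it when taking expectations.

**Step 1: Progress forces a one-sided state.** Let $(\sigma,u',v')$ be the top singular triple of $\Delta$. Choose signs so that $\chi=u^\top u'\ge0$, and put $\theta=\sqrt{1-\chi^2}$ and $d=v^\top v'$. From
$$0=u^\top\Delta v=\sigma\chi d+(u-\chi u')^\top\Delta(v-dv')$$
we get $\chi|d|\le\theta\sqrt{1-d^2}$, that is, $|d|\le\theta$. Since $z'=(I-Q)H^\top u'$ and $y'=(I-P)Hv'$,
$$\|z'\|\le\chi\|z\|+\theta\omega,\qquad\|y'\|\le\theta\|y\|+\omega . \tag{17}$$

Let $a^2=1/(40t)$, and let $\tau$ be the first $k$ with $\max(\|y_k\|,\|z_k\|)\ge a$. For $1\le k<\tau$, equation (1) gives $\mathbb E_k\|\Delta_k\|^2\le2ha^2+h^2$. Also $\mathbb E\|\Delta_0\|^2=o(1)$. By Markov's inequality, $\|H_{\tau\wedge K}\|^2\ge\frac12$ with probability at least $0.9-o(1)$.

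If this holds and $\tau\ge K$, we are done. Otherwise, transposing if necessary, assume $\|z_\tau\|\ge a>\|z_{\tau-1}\|$. Since $1-\chi\ge\theta^2/2$, the first inequality in (17) forces $\theta_{\tau-1}\le4\omega/a$. Therefore
$$a\le\|z_\tau\|\le a+\omega,\qquad\|y_\tau\|\le5\omega .$$

**Step 2: The one-sided state persists.** Set $J=\lceil t\rceil$ and $t_1=c_1a^2$, where $c_1$ is a small constant depending on $r$. Starting at $\tau$, consider a window of $6J$ consecutive blocks, each of $n_0=\lfloor t_1/(6Jh)\rfloor$ steps. Call a step *regular* if
$$a/2\le\|z\|\le2a,\qquad\|y\|\le5\omega,\qquad\|H\|^2\ge\tfrac14 .$$

At a regular step, $\Delta=ub^\top+\Gamma$ with $b=Q^fz$ and $\Gamma=P^fHQ$. By (16), $\|\Gamma\|\le6\omega^2=o(\|b\|)$. Projecting the equation $\Delta\Delta^\top u'=\sigma^2u'$ by $P^f$ gives $(\sigma^2I-\Gamma\Gamma^\top)P^fu'=\chi\Gamma b$. Consequently,
$$\sigma=(1+o(1))\|b\|,\qquad\theta=(1+o(1))\hat\theta=o(1),\qquad\|\Delta-\sigma u'v'^\top\|\le6\omega^2, \tag{18}$$
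where $\hat\theta=\|P^fHb\|/\|b\|^2$.

We next compute moments. Let $\bar H=(I-uu^\top)H(I-vv^\top)$, so that $\frac18\le\|\bar H\|^2\le1$. Put $\hat z=z/\|z\|$. The ratio $\beta=\|b\|^2/\|z\|^2$ has law $\mathrm{Beta}(\frac q2,\frac{m-1-q}2)$, and
$$b/\|b\|=\sqrt\beta\,\hat z+\sqrt{1-\beta}\,\xi,$$
where $\xi$ is an independent uniform unit vector orthogonal to $v$ and $z$. Hence
$$\mathbb E_k\hat\theta^2=\frac h{\|z\|^2}\Big[\|\bar H\hat z\|^2+\frac{m-1-q}{(q-2)(m-2)}\big(\|\bar H\|^2-\|\bar H\hat z\|^2\big)\Big]\asymp\frac h{a^2}.$$
The same representation gives $\mathbb E_k\hat\theta^4\le Ch^2/a^4$, and $\mathbb E_k\|b\|^{-2j}\le C(ha^2)^{-j}$ for $j=1,2$.

By (17) and (18), the bound on $y$ persists. Since $\|z'\|^2=\|H^\top u'\|^2-\sigma^2$,
$$\big|\|z'\|^2-\|z\|^2\big|\le4\hat\theta^2\|z\|^2+2\|P^fH\|^2+2\|b\|^2 .$$
The right side has conditional mean at most $Ch$, as does the decrease $\|\Delta\|^2$ of $\|H\|^2$. Sum up to the first irregular step and apply Markov's inequality. The whole window is regular except with probability $Cc_1+o(1)$.

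Chebyshev's inequality for the stopped martingale sums then shows that, outside a further event of probability $o(1)$, every block satisfies
$$\sum\theta_k^2\asymp\frac{n_0h}{a^2},\qquad\sum\sigma_k^{-2}\le\frac{Cn_0}{ha^2},\qquad\sum\|\Omega_k^\top u_k\|^2\le2qn_0 . \tag{19}$$

**Step 3: The window creates many singular values.** Since $\tau$ is a stopping time, the matrices $\Omega_k$ in the window form a standard Gaussian matrix with at most $t_1m$ columns. With probability $1-o(1)$, all its singular values lie in $[\frac12\sqrt m,2\sqrt m]$. The same holds for the $\Omega_k'$. Write
$$u_{k+1}=\tilde\chi_ku_k+\Omega_k\alpha_k,\qquad v_{k+1}=\tilde d_kv_k+\Omega'_k\alpha'_k .$$
By (16) and (18),
$$\sqrt m\|\alpha_k\|\asymp\theta_k,\quad\sqrt m\|\alpha_k'\|\asymp1,\quad\tilde d_k=o(1),\quad|\tilde\chi_k-1|\le C\theta_k^2+\|\Omega_k^\top u_k\|^2/m .$$
By (19), the last quantities sum to at most $Cc_1$. For small $c_1$, all products $\pi_k=\prod_{j=\tau}^k\tilde\chi_j$ therefore lie in $[\frac12,2]$.

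Let $\mathsf U$ and $\mathsf V$ have columns $\sigma_ku_{k+1}$ and $v_{k+1}$, for $k$ in the window. The matrix with columns $\Omega_k'\alpha_k'$ has all its singular values in $[c,C]$. It differs from $\mathsf V$ by $o(1)(1+\|\mathsf V\|_{\rm op})$ in operator norm. So the singular values of $\mathsf V$ also lie in $[c,C]$.

The rows of $\Delta_k-\sigma_ku_{k+1}v_{k+1}^\top$ lie in the span of the well-conditioned system $[v_k,\Omega_k'/\sqrt m]$. The concatenation of these systems has bounded operator norm. With $\tau'=\tau+6Jn_0$, equation (18) gives
$$\|H_\tau-H_{\tau'}-\mathsf U\mathsf V^\top\|\le C\sqrt m\,\omega^2=o(1). \tag{20}$$

Group the blocks into $2J$ consecutive triples. For triple $i$, let $x^{(i)}$ have entries $1/(n_0\sigma_k\pi_k)$ on its last block, $-1/(n_0\sigma_k\pi_k)$ on its first block, and zero elsewhere. These vectors have disjoint supports, and (19) gives $\|x^{(i)}\|^2\le C/(n_0ha^2)$.

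The sequence $u_{k+1}/\pi_k$ has increments $\Omega_k\alpha_k/\pi_k$. Hence $\mathsf Ux^{(i)}$ is a combination of the increments within triple $i$, with coefficient one throughout its middle block. The lower bound on the Gaussian matrix and (19) give
$$\Big\|\mathsf U\sum_i\lambda_ix^{(i)}\Big\|^2\ge\frac{cn_0h}{a^2}\sum_i\lambda_i^2\ge c(n_0h)^2\Big\|\sum_i\lambda_ix^{(i)}\Big\|^2 .$$
Thus $\sigma_{2J}(\mathsf U)\ge ct_1/J$. By (20), $\sigma_{2J}(H_\tau-H_{\tau'})\ge ct_1/J$ as well.

**Step 4: They cannot be removed in time.** By Weyl's inequality, one of $H_\tau$ and $H_{\tau'}$ has $J$th singular value at least $w=ct_1/J$. Apply Lemma 3 at both stopping times. Since $\|H_k\|$ is nonincreasing,
$$\|H_K\|^2\ge Jw^2e^{-(4t+2)/J}\ge c\,t_1^2/J\ge c_r\,t^{-3}.$$
The total failure probability is at most $0.1+Cc_1+o(1)$, which is below $\frac12$ for small $c_1$ and large $m$. ∎
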